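# FORECAST CURVES THAT CANNOT BE FAKED: RIGIDITY FOR GENERIC ELLIPTIC DIFFUSIONS ON CLOSED MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Squared error scores only a mean, so it appears to say nothing about noise or unscored variables. We show that it can control both once forecasts compose. Fix a nonconstant smooth scalar observable of a generic smooth elliptic diffusion on a closed manifold. Take any scalar process whose mean forecasts, from every origin and over a fixed window, lie within mean-square distance $\mathcal R$ of the diffusion's forecast curves. This process need not be Markov, continuous, or equipped with a state. We prove that the states best fitting its forecasts evolve like the full diffusion. For every integer $r\ge2$, every smooth observable is predicted with excess risk $O(\mathcal R^{1-1/r}+h^{2r-2})$, where $h$ is the time step. The bound is uniform over horizons and processes, and no exponent above one is possible. Its constant depends on the diffusion and is not explicit. We also determine when the bound holds for noisy networks on a torus with one scored node. In any finite-dimensional linear family of network drifts that contains the first-harmonic couplings, it holds for almost every drift if every node has a directed path to the scored node, and for no drift otherwise.

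## 1 INTRODUCTION

A stochastic model is often scored on much less than it simulates. Let $X$ be a diffusion with transition operators $P_t$, and let $g$ be one scalar observable. Squared-error training targets the *forecast curve*

$$t\longmapsto m_t(x)=P_tg(x)=\mathbb E[g(X_t)\mid X_0=x]. \tag{1}$$

At one lead time, this fixes one number. Many conditional laws share that number, including laws with no spread.

Different lead times are linked by the composition identity

$$m_{s+t}(x)=\mathbb E[m_t(X_s)\mid X_0=x]. \tag{2}$$

Anonymous (2026) showed that replacing the intermediate state in (2) by its mean carries a prediction cost, under coverage and Lipschitz assumptions. The leading defect contracts the noise covariance with the curvature of the drift. That paper recommends composing laws, and notes that a learned law can still fail through limited representation or missing state. Its defect formula also shows that means are sensitive to noise. This suggests a converse question: *can a process have the right mean forecasts and the wrong dynamics?*

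For linear systems it can, since their means ignore centered noise. We prove that generic elliptic diffusions on closed manifolds behave in the opposite way. Their forecast curves for one scalar cannot be reproduced without approximately reproducing the whole process. The competing process may have jumps, memory, time dependence, or an unrelated latent space.

**Contributions.**

1. *The price of a wrong law.* If the forecasts of $g$ span a dense subspace, their excess risk controls that of every smooth observable at every horizon. The exponent is arbitrarily close to one, and the remainder is smaller than any power of the time step (Theorem 1).
2. *When one scalar suffices.* Density is generic among smooth elliptic diffusions on every closed connected manifold (Theorem 2). For families of torus networks containing the first-harmonic couplings, the exact condition is directed reachability (Theorem 3).
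3. *A perturbation principle without reversibility.* Along a segment of elliptic generators, a local test at a reversible endpoint gives density at all but countably many points (Proposition 2).
4. *The consequence for latent models.* Under the density condition, a Markov model with nearly correct scalar forecast curves contains an approximate copy of the diffusion. No state labels or decoder are assumed (Corollary 1).

## 2 THE PREDICTION COST OF A WRONG LAW

Let $M\subset\mathbb R^n$ be a closed connected smooth manifold of dimension $d\ge1$. An *elliptic generator* is an operator

$$\mathcal Lf=b\cdot\nabla f+\tfrac12a:\nabla^2f$$

with smooth coefficients and $a\succ0$. Fix a smooth real function $g$, such as one Cartesian coordinate. We call $g$ **cyclic** if $\operatorname{span}\{m_t:t\ge0\}$ is dense in $L^2(M)$.

Fix a window $T>0$ and a step $0<h\le T$, and put $N=\lfloor T/h\rfloor$. Let $(\mathcal F_i)_{i\ge0}$ be any filtration, with conditional expectations $\mathbb E_i$. Let $(G_i)$ be any adapted square-integrable real process, and $(Y_i)$ any adapted $M$-valued process. Define

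$$e_{i,k}=\mathbb E_iG_{i+k}-m_{kh}(Y_i),\qquad \mathcal R=\sup_{i\ge0}\frac1N\sum_{k=1}^N\mathbb E\,e_{i,k}^2, \tag{3}$$

$$D_{i,k}f=\mathbb E_if(Y_{i+k})-P_{kh}f(Y_i),\qquad \mathcal E_{i,k}(f)=\mathbb E|D_{i,k}f|^2. \tag{4}$$

Both are excess squared-error risks over the Bayes predictor given $\mathcal F_i$. The first concerns one scalar within the window. The second concerns any observable at any horizon. We do not require $G_i=g(Y_i)$.

**Theorem 1 (Forecast rigidity).** *Let $\mathcal L$ be an elliptic generator on $M$ for which $g$ is cyclic. For every $T>0$ and integer $r\ge2$, there is a constant $A=A(\mathcal L,g,T,r)$ such that, for all $h$, $\mathcal F$, $G$, $Y$ as above and all $f\in C^{2r}(M)$,*

$$\sup_{i,k\ge0}\mathcal E_{i,k}(f)\le A\,\|f\|_{C^{2r}}^2\left(\mathcal R^{1-1/r}+h^{2r-2}\right). \tag{5}$$

Approximating $f$ directly by forecasts gives no rate, because the coefficients of the approximation are uncontrolled. Positivity of probability measures lets us work with one fixed finite set of forecasts instead. Write $\rho_x(y)=|y-x|^{2r}$.

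**Lemma 1 (Finite comparison).** *Under the hypotheses of Theorem 1, there are a constant $C$ and closed intervals $I_1,\dots,I_p\subset(0,T/2)$ of a common length $\tau>0$ with the following property. Let $u_j$ be any finite average of functions $m_t$ with $t\in I_j$. Then, for all probability measures $\alpha,\beta$ on $M$, all $x\in M$, and all $f\in C^{2r}(M)$,*

$$|\alpha f-\beta f|\le C\|f\|_{C^{2r}}\Big(\sum_{j=1}^p|\alpha u_j-\beta u_j|+\beta\rho_x\Big). \tag{6}$$

Section B.1 proves the lemma. Facts (F1)–(F4) about elliptic diffusions are listed in Section A.

*Proof of Theorem 1.* Constants $C$ depend only on $\mathcal L,g,T,r$, and $\|\cdot\|_2$ is the $L^2$ norm on the probability space. Put $\sigma=\max\{h,\mathcal R^{1/(2r)}\}$. It suffices to show

$$\|D_{i,k}f\|_2\le C\|f\|_{C^{2r}}\,\sigma^{r-1}. \tag{7}$$

If $\sigma>\min\{\tau,T/4\}$, this follows from $|D_{i,k}f|\le2\|f\|_\infty$. Otherwise set $\ell=\lceil\sigma/h\rceil$ and $s=\ell h\in[\sigma,2\sigma]$.

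The tower property and (2) give, for $l\ge0$ and $k\ge1$,

$$D_{i,l}\,m_{kh}=e_{i,k+l}-\mathbb E_i\,e_{i+l,k}. \tag{8}$$

Let $u_j$ be the average of $m_{kh}$ over $K_j=\{k:kh\in I_j\}$. We have $|K_j|\ge\tau/(2h)$, so $N/|K_j|\le2T/\tau$. Also $k+l\le N$ whenever $k\in K_j$ and $l\le\ell$. Averaging (8) and applying Cauchy–Schwarz yields

$$\|D_{i,l}u_j\|_2\le2\sqrt{2T/\tau}\,\sqrt{\mathcal R}\le C\sigma^r,\qquad l\le\ell.$$

Apply Lemma 1 with $x=Y_i$, with $\beta=P_{lh}(Y_i,\cdot)$, and with $\alpha$ the conditional law of $Y_{i+l}$ given $\mathcal F_i$. By (F3), $\beta\rho_x\le C\sigma^r$. Hence

$$\|D_{i,l}f\|_2\le C\|f\|_{C^{2r}}\,\sigma^r\qquad\text{for all }i\text{ and }l\le\ell. \tag{9}$$

For a general horizon, write $k=l+q\ell$ with $0\le l<\ell$. Telescoping gives

$$D_{i,k}f=D_{i,l}P_{qs}f+\sum_{j=0}^{q-1}\mathbb E_i\,D_{i+k-(j+1)\ell,\;\ell}\,P_{js}f.$$

Each $D$ annihilates constants. Thus (9) and (F2) bound the norm of this expression by $C\|f\|_{C^{2r}}\sigma^r\sum_{j\ge0}e^{-\gamma js}$. The series is at most $C/\sigma$, which proves (7). □

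**The exponent cannot exceed one.** Let $X$ be stationary, and take $Y_i=X_{(1+\delta)ih}$ and $G_i=g(Y_i)$. As $h\to0$, the risk $\mathcal R$ tends to a limit of order $\delta^2$ for small $\delta$. For $f=g$, the left side of (5) is at least $\mathcal R$.

**Why composition is necessary.** Identity (8) holds because all forecasts come from one process. Suppose instead that a law is issued separately for each lead. A point mass at any $y$ with $g(y)=m_t(x)$ then has the correct mean and no spread.

**Why every origin is scored.** The deterministic sequence $G_i=m_{ih}(x)$ has exactly the right forecast curve at origin zero. It fails only at later origins. For a simulator, the supremum in (3) asks for realistic curves along its own rollouts.

**Why there is a remainder.** Let $\mu$ be the invariant law. Choose a nonzero continuous $v$ orthogonal in $L^2(\mu)$ to $1,m_0,m_h,\dots,m_{(N-1)h}$. For small $\eta$,

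$$K(x,dy)=P_h(x,dy)+\eta\,v(y)\mu(dy)$$

is a Markov kernel different from $P_h$. It satisfies $K^kg=m_{kh}$ for $k\le N$, so its chain has $\mathcal R=0$. Scoring all lead times removes this ambiguity, even when the step is large.

**Proposition 1 (Exact rigidity).** *Let $g$ be cyclic for an elliptic generator on $M$. For every $h>0$ outside a countable set, the following holds. If $e_{i,k}=0$ almost surely for all $i\ge0$ and $k\ge1$, then $Y$ is a Markov chain relative to $(\mathcal F_i)$ with kernel $P_h$.*

The proof is in Section B.2.

## 3 WHEN ONE SCALAR IS CYCLIC

Cyclicity can fail through symmetry, or because $g$ is an eigenfunction. These failures are exceptional for every fixed observable.

**Theorem 2 (Generic cyclicity).** *For every closed connected $M$ and every nonconstant smooth $g$, the elliptic generators for which $g$ is cyclic form a dense $G_\delta$ set in the $C^\infty$ topology on coefficients.*

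**A network criterion.** An unrestricted perturbation couples every variable directly to the scored one. Physical models usually have sparse interactions, so we also need genericity within a given interaction pattern.

Let $M=(\mathbb R/2\pi\mathbb Z)^d$. Let $\Gamma$ be a directed graph on $\{1,\dots,d\}$ containing all self-loops. A drift *respects* $\Gamma$ if $b_i$ depends only on the $x_j$ with $j\to i$. The *first-harmonic couplings* $\mathcal B_\Gamma$ are the real span of the fields

$$\cos(\alpha x_i+\beta x_j)\,\partial_i,\quad\sin(\alpha x_i+\beta x_j)\,\partial_i,\qquad j\to i,\quad\alpha,\beta\in\{-1,0,1\},$$

where $\beta=0$ if $j=i$.

**Theorem 3 (Network dichotomy).** *Let $\mathcal B\supseteq\mathcal B_\Gamma$ be a finite-dimensional real space of smooth drifts respecting $\Gamma$. Let $g=g(x_1)$ be smooth and nonconstant. Fix $\epsilon>0$ and consider $dX=b(X)\,dt+\sqrt{2\epsilon}\,dW$ on the torus.*

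*(a) If every node has a directed path to node 1, then $g$ is cyclic for Lebesgue-almost every $b\in\mathcal B$. For these drifts, (5) holds for all $T$ and $r$.*

*(b) Otherwise, (5) fails for every $b\in\mathcal B$ and all $T$, $r$, and $A$.*

*Proof of (b).* Let $S$ consist of node 1 and the nodes with a path to it. The coordinates in $S$ form a diffusion of their own, so $m_t$ depends only on them. Let $Y$ follow that diffusion on $S$ and stay at zero elsewhere, and put $G=g(Y)$. Then $\mathcal R=0$ for every $h$. For $f=\cos x_j$ with $j\notin S$, we have $\mathcal E_{0,k}(f)\to(1-\mu f)^2>0$ as $k\to\infty$. Letting $h\to0$ contradicts (5). □

Part (a) covers, for example, a one-way chain $d\to\cdots\to2\to1$ scored only at its end.

**Hidden eigenvalues.** Call $\lambda\in\mathbb C$ *hidden* for $\mathcal L$ if some nonzero bounded functional $\psi$ on $L^2$ satisfies

$$\psi\circ(\mathcal L-\lambda)=0\ \text{ on }H^2,\qquad\psi(g)=0. \tag{10}$$

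If no eigenvalue is hidden, then $g$ is cyclic (Section C.1). For self-adjoint families, one can follow each eigenvalue analytically along a parameter path (Kato, 1976). Directed networks are generally not reversible, and that argument is unavailable. A hidden branch of the spectrum could a priori arrive from infinity without meeting the starting spectrum. The next result excludes this.

Fix a reversible generator $\mathcal L_0=\Delta+\nabla U\cdot\nabla$ with smooth $U$. We use the $L^2$ inner product of its invariant law. Let $\Lambda$ be an eigenvalue of $\mathcal L_0$, with orthonormal eigenfunctions $\phi_1,\dots,\phi_p$. For a small complex perturbation $B:H^2\to L^2$, let $\Pi(B)$ be the Riesz projection of $\mathcal L_0+B$ for the eigenvalues near $\Lambda$. Define

$$\kappa_\Lambda(B)=\det\Big[\big\langle(\mathcal L_0+B)^{j-1}\Pi(B)g,\ \phi_l\big\rangle\Big]_{j,l=1}^p. \tag{11}$$

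This function is holomorphic on a ball around zero. On a small enough ball, $\Pi(0)$ maps the range of $\Pi(B)$ isomorphically onto the eigenspace. There, $\kappa_\Lambda(B)\ne0$ exactly when no eigenvalue near $\Lambda$ is hidden.

**Proposition 2 (Local-to-global cyclicity).** *Let $\mathcal L_0$ be as above and let $\mathcal L_0+B$ be an elliptic generator. Suppose that, for each eigenvalue $\Lambda$ of $\mathcal L_0$, the function $z\mapsto\kappa_\Lambda(zB)$ is not identically zero near $0$. Then $g$ is cyclic for $\mathcal L_0+zB$ for all but countably many $z\in[0,1]$.*

No uniformity in $\Lambda$ is assumed. The proof forms a heat trace over the hidden branches and shows that it vanishes (Section C). Section D verifies the hypothesis for Theorems 2 and 3(a).

## 4 LATENT MODELS AND STATE INFORMATION

**The state need not be supplied.** Given any scalar process $G$, choose $Y_i$ to minimize $\sum_{k\le N}|\mathbb E_iG_{i+k}-m_{kh}(x)|^2$ over $x\in M$. A measurable minimizer exists by compactness and continuity. Then $\mathcal R$ measures only the distance from the forecast curves of $G$ to the *set* of curves (1). Theorem 1 shows that this unlabeled set controls the dynamics.

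**Corollary 1 (A latent model contains the diffusion).** *Assume the hypotheses of Theorem 1. Let $K$ be a Markov kernel on any measurable space $S$, with a bounded measurable readout $\hat g$. Suppose that*

$$\min_{x\in M}\frac1N\sum_{k=1}^N\big|K^k\hat g(s)-m_{kh}(x)\big|^2\le\delta\qquad\text{for all }s\in S.$$

*Let $\pi(s)$ be a measurable minimizer. Then, for all $s\in S$, $k\ge0$, and $f\in C^{2r}(M)$,*

$$\big|K^k(f\circ\pi)(s)-P_{kh}f(\pi(s))\big|^2\le A\|f\|_{C^{2r}}^2\left(\delta^{1-1/r}+h^{2r-2}\right).$$

*Proof.* Run the chain $(Z_i)$ from $s$, and put $G_i=\hat g(Z_i)$ and $Y_i=\pi(Z_i)$. Then $\mathcal R\le\delta$, and (5) applies at $i=0$. □

The decoded chain therefore approximately reproduces the unscored variables and their noise. Letting $k\to\infty$ gives the same bound for stationary averages.

**Memory is visible in scalar risk.** The roles can also be reversed. Let $Y$ be arbitrary data with $G=g(Y)$, and let $\mathcal L$ be a fitted elliptic model for which $g$ is cyclic. Now $\mathcal R$ is the model's multi-step excess risk under the data law, so no coverage assumption is needed.

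The prediction $P_{kh}f(Y_i)$ uses only the current state. Hence (5) also bounds the gain from conditioning on the entire history rather than on $Y_i$. Up to the time-step remainder, memory that matters for any smooth observable must raise the risk of the one scored scalar.

**Joint laws across time.** The bound extends to products $f_1(Y_{i_1})\cdots f_p(Y_{i_p})$ with $i\le i_1\le\cdots\le i_p$. Replace the last factor by $P_{(i_p-i_{p-1})h}f_p(Y_{i_{p-1}})$. By (5), this changes the conditional expectation by a controlled amount in $L^2$. Absorb the new factor into $f_{p-1}$ using (F2), and repeat. The resulting bound has the rate of (5), with constant $A_p\prod_l\|f_l\|_{C^{2r}}^2$ independent of the times.

## 5 RELATED WORK

**Means and distributions.** Squared error elicits only a mean and is not strictly proper for laws (Gneiting & Raftery, 2007). Green et al. (2026) study the resulting loss of realism. Wang et al. (2026) show that one-step regression does not identify a transition kernel. Our starting point is the composition defect of Anonymous (2026). Alet et al. (2025) obtain skillful joint weather forecasts from marginal scores. They credit architectural constraints and find rollout training inessential, so their mechanism may differ from ours.

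**Recovering dynamics from predictions.** Value equivalence asks which models agree on a family of value functions (Grimm et al., 2020). For finite state spaces, Letcher et al. (2026) recover stochastic kernels from a full-rank family of goals. Krylov spaces of a single reward appear in Petrik (2007). The finite-state analogue of Proposition 1 is linear algebra of this kind. In term-structure theory, independence of the factor derivatives of a forward-curve family determines the drift and covariance of a diffusion (Filipović, 2009, Chapter 9). Takens (1981) reconstructs generic deterministic dynamics from a generic scalar observable. Theorems 1–3 treat a fixed scalar on a continuous state space, with arbitrary competing processes and a rate uniform in the horizon.

**Tools.** Lemma 1 adapts the positivity argument of Korovkin (1953). The telescoping step is standard in weak approximation (Talay & Tubaro, 1990). Condition (10) is the test of Fattorini (1966) and Hautus (1969). Theorem 3 is an analogue, for diffusion generators, of structural controllability (Lin, 1974). Generic spectral properties of self-adjoint operators are studied by Albert (1975) and Uhlenbeck (1976), and along analytic paths by Privat & Sigalotti (2010). Subharmonicity of spectral functions is a classical device (Aupetit, 1991).

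**Limitations.** The constant $A$ is not explicit and may grow rapidly with dimension or as noise decreases. The reference diffusion must be smooth and elliptic on a closed manifold, so the Lorenz system on $\mathbb R^3$ is not covered. Genericity does not certify a particular fitted model. The bound concerns population risks and smooth observables, and it does not control total variation. We do not know whether the exponent one is attainable.

## 6 CONCLUSION

Composition links mean forecasts at different lead times through the transition law. For generic elliptic diffusions on closed manifolds, this link is strong enough that one scalar's excess risk controls every smooth observable, up to a time-step remainder. A process that keeps producing the right forecast curves must simulate the diffusion, including variables on which it is never scored. In the network families of Theorem 3, the only generic obstruction is a variable with no path to the scored one.

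## A NOTATION AND STANDARD FACTS

**Appendix guide.** Section B proves Lemma 1 and Proposition 1. Section C proves Proposition 2. Section D proves Theorems 2 and 3(a).

Spectral arguments use complex function spaces, and $\mathrm i$ denotes the imaginary unit. The *root space* of an eigenvalue $\lambda$ is its generalized eigenspace, with Riesz projection $\Pi_\lambda$. We use the following facts about an elliptic generator on a closed connected manifold.

- **(F1)** For $t>0$, $P_t$ has a smooth positive density and maps $L^2$ boundedly into every $C^q$. The map $t\mapsto P_tf\in C^q$ is real analytic on $(0,\infty)$. For smooth $f$, $P_tf\to f$ in $C^q$ as $t\downarrow0$, and $P_tf\in L^2$ depends continuously on the coefficients.
- **(F2)** There are an invariant law $\mu$ with smooth positive density and $\gamma>0$ such that $\|P_tf-\mu f\|_{C^q}\le C_qe^{-\gamma t}\|f\|_{C^q}$ for all $t\ge0$.
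- **(F3)** $P_t\rho_x(x)\le C_rt^r$ for all $x$ and $t\ge0$.
- **(F4)** The spectrum of $\mathcal L$ is discrete. Its root spaces are finite-dimensional and span a dense subspace of $L^2$.

Fact (F1) is parabolic regularity. Fact (F2) follows from differentiability of the stochastic flow for $t\le1$ (Kunita, 1990), and from Doeblin's condition and (F1) for $t\ge1$. Fact (F3) follows from the Burkholder–Davis–Gundy inequality.

Fact (F4) is Keldysh's theorem. A relatively compact perturbation of a self-adjoint operator with Schatten-class resolvent has complete root vectors (Gohberg & Krein, 1969, Section V.10). Here the self-adjoint operator is $\frac12\nabla\cdot(a\nabla)$, and the remainder has order one.

## B COMPARISON AND EXACT RIGIDITY

### B.1 The finite comparison lemma

**Density in smooth norms.** We first show that, for cyclic $g$ and any open interval $I\subset(0,\infty)$,

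$$\operatorname{span}\{m_t:t\in I\}\ \text{ is dense in }C^q(M)\text{ for every }q\ge0. \tag{12}$$

Suppose a continuous functional $\xi$ on $C^q$ annihilates this span. By analyticity, $\xi(m_t)=0$ for all $t>0$. For $s>0$, the functional $\xi\circ P_s$ is bounded on $L^2$ and annihilates every $m_t$, so it vanishes. Letting $s\downarrow0$ shows that $\xi$ vanishes on smooth functions. Thus $\xi=0$, and Hahn–Banach gives (12).

**Polynomial jets.** Write $\|\cdot\|$ for the $C^{2r}$ norm. Let $\mathcal T$ be the restrictions to $M$ of polynomials of degree at most $2r$. This finite-dimensional space contains every $\rho_x$.

Let $j_xf$ be the jet of $f$ of order $2r-1$ at $x$. Near each point, some $d$ ambient coordinates form a chart. Hence $j_x$ maps $\mathcal T$ onto the jet space. By compactness, it has right inverses $H_x$ bounded uniformly in $x$. Taylor's theorem gives a constant $C_0$ such that

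$$j_xu=0\quad\Longrightarrow\quad|u|\le C_0\|u\|\rho_x\ \text{ on }M. \tag{13}$$

**Replacing polynomials by forecasts.** Fix a small $\eta>0$, depending only on $M$ and $r$. Apply (12) to a basis of $\mathcal T$. This gives times $t_1,\dots,t_p\in(0,T/2)$ and linear functionals $c_j$ on $\mathcal T$ with

$$\Big\|\sum_jc_j(v)m_{t_j}-v\Big\|\le\frac\eta2\|v\|,\qquad v\in\mathcal T.$$

Choose short intervals $I_j$ around the $t_j$. By continuity, every admissible choice of the $u_j$ then satisfies

$$\|Jv-v\|\le\eta\|v\|,\qquad Jv:=\sum_jc_j(v)u_j.$$

Since $j_xJH_x=I+O(\eta)$, we can define $S_x=H_x(j_xJH_x)^{-1}j_x$. This operator maps $C^{2r}$ into $\mathcal T$ and satisfies $j_xJS_xf=j_xf$. Its norm is bounded independently of $x$, the $u_j$, and small $\eta$.

**A nonnegative combination of forecasts.** Put $w_x=J(\rho_x-S_xJ\rho_x)$. Then $j_xw_x=0=j_x\rho_x$. Moreover $S_xJ\rho_x=S_x(J\rho_x-\rho_x)$, so $\|w_x-\rho_x\|=O(\eta)$. For small $\eta$, (13) gives

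$$\tfrac12\rho_x\le w_x\le2\rho_x\quad\text{on }M. \tag{14}$$

Let $\delta=\sum_j|\alpha u_j-\beta u_j|$. Then $|(\alpha-\beta)Jv|\le C\|v\|\delta$ for all $v\in\mathcal T$. By (14),

$$\alpha\rho_x\le2\alpha w_x\le C\delta+4\beta\rho_x.$$

By (13), $|f-JS_xf|\le C\|f\|\rho_x$. Therefore

$$|\alpha f-\beta f|\le|(\alpha-\beta)JS_xf|+C\|f\|(\alpha\rho_x+\beta\rho_x)\le C\|f\|(\delta+\beta\rho_x).\qquad\square$$

### B.2 Exact rigidity at a fixed step

Exclude the countably many $h$ for which $e^{h\lambda}=e^{h\lambda'}$ for two distinct eigenvalues of $\mathcal L$. Let $V_h$ be the closed span in $L^2$ of $\{P_h^kg:k\ge0\}$.

The operator $P_h$ is compact, so its resolvent set is connected. Its resolvent preserves $V_h$ near infinity, and hence everywhere. Its Riesz projection at $e^{h\lambda}$ therefore preserves $V_h$. That projection is the identity on the root space of $\lambda$ and zero on the others. By (F4) it equals $\Pi_\lambda$, so $\Pi_\lambda g\in V_h$.

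Since $g$ is cyclic, the vectors $\mathcal L^j\Pi_\lambda g$ span this root space. On that space, $\mathcal L=\lambda+h^{-1}\log(e^{-h\lambda}P_h)$ is a polynomial in $P_h$, because the logarithmic series terminates. Thus $V_h$ contains every root space and equals $L^2$.

Applying $P_h$ shows that the uniform closure of $\operatorname{span}\{m_{kh}:k\ge1\}$ contains $m_t$ for all $t>h$. By (12), this closure is $C(M)$.

If all $e_{i,k}$ vanish, (8) gives $D_{i,1}m_{kh}=0$ for $k\ge1$. By density, $\mathbb E_if(Y_{i+1})=P_hf(Y_i)$ for every continuous $f$. □

## C HIDDEN EIGENVALUES ALONG A SEGMENT

### C.1 No hidden eigenvalue implies cyclicity

Let $V$ be the closed span of the $m_t$. It is invariant under $P_t$. The Laplace formula and analytic continuation make it invariant under the resolvent of $\mathcal L$. Contour integration then gives $\mathcal L^j\Pi_\lambda g\in V$ for all $j$ and $\lambda$.

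Suppose these vectors fail to span the root space of some $\lambda$. Their annihilator in its dual is nonzero and invariant under the transpose of $\mathcal L$. It therefore contains an eigenfunctional $\psi$, and $\psi\circ\Pi_\lambda$ satisfies (10). So if no eigenvalue is hidden, $V$ contains every root space, and $V=L^2$ by (F4).

### C.2 The hidden set is analytic

Write $\mathcal L_z=\mathcal L_0+zB$. Choose a bounded connected open set $\Omega\supset[0,1]$ in $\mathbb C$ on whose closure $\mathcal L_z$ is uniformly strongly elliptic. For $z\in\Omega$, its eigenvalues satisfy

$$\operatorname{Re}\lambda\le C-c|\lambda|,\qquad\sum_\lambda(1+|\lambda|)^{-d}\le C, \tag{15}$$

where the sum counts algebraic multiplicity and $c,C>0$ are independent of $z$.

The first bound follows from Gårding's inequality. For the second, the resolvent at a fixed large real point maps $L^2$ to $H^2$ with uniformly bounded norm. Its singular values on $L^2$ are therefore $O(j^{-2/d})$. Weyl's inequality bounds the sum of $d$th powers of its eigenvalue moduli by the corresponding sum for singular values.

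Define

$$Z=\{(z,\lambda)\in\Omega\times\mathbb C:\lambda\text{ is hidden for }\mathcal L_z\}.$$

Near any spectral point $(z_0,\lambda_0)$, the Riesz projection for a small disk around $\lambda_0$ is holomorphic in $z$. In a holomorphic basis of its range, $\mathcal L_z$ becomes a matrix $Q(z)$ and the projection of $g$ becomes a vector $v(z)$. Locally, $Z$ is the set where $[\,Q(z)-\lambda\ \ v(z)\,]$ lacks full row rank. So $Z$ is a closed analytic subset of $\Omega\times\mathbb C$, with discrete fibers over $\Omega$.

It follows that $Z$ is the union of a countable set of isolated points and a closed analytic curve $Z_1$, possibly empty. By Section C.1, Proposition 2 follows once we show $Z_1=\varnothing$.

By hypothesis, no eigenvalue near a given $\Lambda$ is hidden for small $z\ne0$. Hence

$$Z_1\cap(\{0\}\times\mathbb C)=\varnothing. \tag{16}$$

Locally, $Z_1$ is the zero set of a square-free Weierstrass polynomial in $\lambda$, which divides $\det(\lambda-Q(z))$. Let $\nu(z,\lambda)$ be the multiplicity of $\lambda$ as a root of that polynomial. It is at most the algebraic multiplicity of the eigenvalue. Define

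$$\Theta(t,z)=\sum_{\lambda:\,(z,\lambda)\in Z_1}\nu(z,\lambda)\,e^{t\lambda}. \tag{17}$$

### C.3 The hidden heat trace is holomorphic

**Lemma 2.** *Let $\Omega'\subset\Omega$ be open and $t\in\mathbb C$. Suppose $|e^{t\lambda}|\le C'e^{-c'|\lambda|}$ on the part of $Z_1$ over $\Omega'$, with $c'>0$. Then $\Theta(t,\cdot)$ is holomorphic on $\Omega'$.*

*Proof.* Branches can cross any fixed cutoff in $\lambda$, so ordinary partial sums need not be holomorphic. We use a subharmonic cutoff.

Let $\varphi_0(w)=\operatorname{Re}w+3|w|^{1/2}-1$, which is subharmonic and positive near the unit circle. Set $\varphi=\max\{0,\varphi_0\}$ on the unit disk and $\varphi=\varphi_0$ outside it. Then $\varphi$ is continuous and subharmonic, vanishes near zero, and satisfies

$$|\varphi(w)-\operatorname{Re}w|\le3|w|^{1/2}.$$

For $u(z)\in\{\pm1,\pm\mathrm i,\pm z,\pm\mathrm iz\}$ and $\delta>0$, put

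$$S_\delta(z)=\sum_\lambda\nu(z,\lambda)\,\delta\,\varphi\big(u(z)e^{t\lambda}/\delta\big).$$

Only $\lambda$ in a fixed bounded set contribute. Locally in $z$, the sum therefore runs over the roots of a square-free monic polynomial with holomorphic coefficients. It is continuous, and it is subharmonic away from the isolated zeros of the discriminant. Hence it is subharmonic on $\Omega'$.

By (15) and the hypothesis,

$$|S_\delta-\operatorname{Re}(u\Theta)|\le3\sqrt\delta\sum_\lambda\nu\,|ue^{t\lambda}|^{1/2}\le C\sqrt\delta.$$

So $\operatorname{Re}(u\Theta)$ is continuous and subharmonic for all eight choices of $u$. Thus $\Theta$ and $z\Theta$ are both harmonic. The identity $\partial\bar\partial(z\Theta)=\bar\partial\Theta+z\,\partial\bar\partial\Theta$ gives $\bar\partial\Theta=0$. □

By (15), Lemma 2 applies on all of $\Omega$ when $t>0$ is real.

### C.4 The hidden heat trace vanishes

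**Polynomial growth in complex time.** Let $\mathcal L_z\phi=\lambda\phi$ with $\|\phi\|_{L^2}=1$, and put $E=\|\nabla\phi\|_{L^2}^2$. Reversibility of $\mathcal L_0$ and integration by parts give

$$\lambda=-E+z\langle B\phi,\phi\rangle,\qquad|\langle B\phi,\phi\rangle|\le C_1(1+E).$$

Choose $c_0\le1/(2C_1)$ so that $\{|z|\le c_0\}\subset\Omega$. If $\operatorname{Re}t\ge1$ and $|z|\le c_0/|t|$, then

$$\operatorname{Re}(t\lambda)\le\frac{1-E}2,\qquad|\lambda|\le\frac{1+3E}2.$$

Hence $|e^{t\lambda}|\le e^{1-|\lambda|/3}$. In the interior of this region, $\Theta$ is bounded by (15). It is holomorphic in $t$ by uniform convergence, and in $z$ by Lemma 2.

Let $\Theta_j(t)$ be its $j$th Taylor coefficient at $z=0$. Cauchy's formula shows that $\Theta_j$ is holomorphic on $\operatorname{Re}t>1$ and satisfies

$$|\Theta_j(t)|\le C\,(|t|/c_0)^j. \tag{18}$$

**Rapid decay in real time.** Fix $R>0$. By (15), (16), and closedness of $Z_1$, there is $\eta>0$ such that $\operatorname{Re}\lambda\le-R$ on the part of $Z_1$ over $|z|\le\eta$. For real $t\ge1$, it follows that $|\Theta(t,z)|\le Ce^{-R(t-1)}$ on this disk. Therefore

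$$|\Theta_j(t)|\le C\eta^{-j}e^{-R(t-1)}. \tag{19}$$

**Conclusion.** By (18), $F(t)=\Theta_j(t)/t^j$ is bounded on $\operatorname{Re}t\ge2$, say by $C_2$. The function $e^{R(t-2)}F(t)$ has exponential type and is bounded by $C_2$ on the boundary line. By (19), it is also bounded on the real half-axis.

The Phragmén–Lindelöf principle in the two quadrants shows that it is bounded on the half-plane. The maximum principle then bounds it by $C_2$. Letting $R\to\infty$ gives $F=0$.

So all $\Theta_j$ vanish. Since $\Omega$ is connected, $\Theta(t,z)=0$ for all real $t\ge2$ and all $z\in\Omega$.

Suppose some fiber of $Z_1$ is nonempty. By (15), it contains a point $\lambda_*$ of maximal real part. Dominated convergence gives

$$0=\lim_{L\to\infty}\frac1L\int_2^Le^{-t\lambda_*}\Theta(t,z)\,dt=\nu(z,\lambda_*)\ge1,$$

a contradiction. Thus $Z_1=\varnothing$, which proves Proposition 2. □

## D GENERIC CYCLICITY

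### D.1 Closed manifolds

Take a countable dense set $\{f_l\}$ in $L^2$. By (F1), each condition

$$\operatorname{dist}\big(f_l,\operatorname{span}\{m_t:t\ge0\}\big)<1/q$$

is open in the coefficients. Cyclicity is the intersection of these conditions over $l,q\ge1$, so it defines a $G_\delta$ set.

For density, choose a smooth potential $V$ such that $-\Delta+V$ has simple spectrum. A generic potential has this property (Albert, 1975; Uhlenbeck, 1976). If $\phi_*>0$ is its ground state, then $\mathcal L_0=\Delta+2\nabla\log\phi_*\cdot\nabla$ is reversible and has simple spectrum.

For a real normalized eigenpair $(\Lambda,\phi)$ of $\mathcal L_0$, we have $\kappa_\Lambda(B)=\langle\Pi(B)g,\phi\rangle$. If $\langle g,\phi\rangle\ne0$, then $\kappa_\Lambda(0)\ne0$. Otherwise, let $w\perp\phi$ solve $(\Lambda-\mathcal L_0)w=g$. First-order perturbation of the Riesz projection gives

$$\frac d{dz}\kappa_\Lambda(zB)\Big|_{z=0}=\langle Bw,\phi\rangle.$$

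The function $w$ is nonconstant because $g$ is. By unique continuation, $\phi$ vanishes on no nonempty open set. Taking $B=\phi\,\nabla w\cdot\nabla$ shows that this continuous linear functional of $B$ is nonzero.

Thus the hypothesis of Proposition 2 holds outside countably many closed hyperplanes. By Baire's theorem, any elliptic generator can be approximated by $\mathcal L_0+B$ with $B$ outside them. Proposition 2 then supplies values $z\uparrow1$ for which $g$ is cyclic. This proves Theorem 2. □

### D.2 A positive sum over Fourier paths

For Theorem 3(a), take $\mathcal L_0=\Delta$. Write $\chi_q=e^{\mathrm iq\cdot x}$, and let $\mathbf e_j$ be the coordinate vectors. The operator $\Delta+\omega\cdot\nabla$ has eigenfunctions $\chi_q$ and eigenvalues

$$\lambda_q=-|q|^2+\mathrm i\,\omega\cdot q.$$

We show that each mode $k\in\mathbb Z^d$ can be reached from a mode of $g$ without cancellation.

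Coordinate reflections preserve $\mathcal B_\Gamma$ and the hypotheses on $g$. We may therefore carry out the construction with all $k_j\ge0$. Since $g$ is real and nonconstant, $\hat g(k^0)\ne0$ for some $k^0=\bar k\,\mathbf e_1$ with $\bar k\ge1$. In this section $\hat g$ denotes the Fourier coefficient.

For $j\ne1$, let $p(j)$ be the next node on a shortest directed path from $j$ to 1. Set $p(1)=1$. This defines a tree rooted at 1, in which each $j\ne1$ is a child of $p(j)$.

**Steps.** Call $j\ne1$ *active* if $k$ is nonzero at $j$ or at one of its descendants. For each active $j$ with $k_j=0$, *mark* one active child $c(j)$. For active $j$, define

$$n_j=\begin{cases}k_j,&k_j>0,\\ n_{c(j)},&k_j=0,\end{cases}\qquad s_j=\begin{cases}\mathbf e_j-\mathbf e_{p(j)},&j\text{ marked},\\ \mathbf e_j,&\text{otherwise}.\end{cases}$$

At the root, put $n_1=|k_1-\bar k|$. Take $s_1=\mathbf e_1$ if $k_1\ge\bar k$, and $s_1=-\mathbf e_1$ otherwise.

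Then $k=k^0+\sum_jn_js_j$, where the sum runs over the root and the active nodes. The $s_j$ are linearly independent, since they are triangular when nodes are ordered by depth. Each field $\chi_{s_j}\partial_{p(j)}$ belongs to $\mathcal B_\Gamma\otimes\mathbb C$.

**Weights.** A *path* $q^0=k^0,q^1,\dots,q^L=k$ uses each step $s_j$ exactly $n_j$ times, so $L=\sum_jn_j$. A step $s_j$ taken from $q$ has weight $q_{p(j)}$.

Such a step can lower only coordinate $p(j)$, and only by one. A path with no zero weight therefore stays in the nonnegative orthant, and all its weights are positive.

At least one such path exists. Take any raising steps at the root first. Then process the active nodes by depth, taking all steps of one node together and placing a marked child after its siblings. Take any lowering steps at the root last. The weights of a marked child $j$ are $n_j,\dots,1$, and every other weight is positive by construction.

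Writing $w_l$ for the weight of the step from $q^l$, define the rational function

$$A_k(\omega)=\sum_{\text{paths}}\ \prod_{l=0}^{L-1}\frac{w_l}{\lambda_k-\lambda_{q^l}}. \tag{20}$$

If $L=0$, it equals one. Choose $v\in\mathbb R^d$ with $v\cdot s_j=1$ for every step. At the complex point $\omega=-\mathrm iRv$, the denominators are

$$R(L-l)+|q^l|^2-|k|^2.$$

They are all positive for large $R$. At that point every term of (20) is nonnegative and at least one is positive. So $A_k$ is not identically zero, and $A_k(\omega)\ne0$ for almost every real $\omega$.

### D.3 Proof of the network theorem

Fix an eigenvalue $\Lambda$ of $\Delta$. Choose a real $\omega$ with rationally independent coordinates such that $A_k(\omega)\ne0$ for every $k$ with $-|k|^2=\Lambda$. Take it small enough that $\omega\cdot\nabla$ lies in the ball on which $\kappa_\Lambda$ is defined. All $\lambda_q$ are then distinct.

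For $B$ near $\omega\cdot\nabla$ in $\mathcal B_\Gamma\otimes\mathbb C$, let $\Pi_k(B)$ be the Riesz projection for the simple eigenvalue near $\lambda_k$. The function $c_k(B)=\langle\Pi_k(B)g,\chi_k\rangle$ is holomorphic. Consider

$$B=\omega\cdot\nabla+W_\theta,\qquad W_\theta=\sum_j\theta_j\chi_{s_j}\partial_{p(j)},\qquad W_\theta\chi_q=\mathrm i\sum_j\theta_j\,q_{p(j)}\,\chi_{q+s_j}.$$

With $R_\zeta\chi_q=(\zeta-\lambda_q)^{-1}\chi_q$, the Neumann series gives, for small $\theta$,

$$c_k(B)=\sum_{l\ge0}\operatorname*{Res}_{\zeta=\lambda_k}\big\langle R_\zeta(W_\theta R_\zeta)^lg,\ \chi_k\big\rangle.$$

The monomial $\prod_j\theta_j^{n_j}$ arises only from the paths of Section D.2. Each of them visits $k$ only at its end, because $v\cdot q^l$ increases strictly. The pole is therefore simple, and the coefficient of this monomial is

$$\mathrm i^L\,\hat g(k^0)\,A_k(\omega)\ne0.$$

Thus none of the finitely many $c_k$ with $-|k|^2=\Lambda$ vanishes identically near $\omega\cdot\nabla$. At some nearby $B$ they are all nonzero. No eigenvalue near $\Lambda$ is then hidden, so $\kappa_\Lambda(B)\ne0$.

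The Taylor series of $\kappa_\Lambda$ at zero, restricted to $\mathcal B\otimes\mathbb C$, consequently has a nonzero homogeneous term $H_\Lambda$. For almost every real $b\in\mathcal B$, we have $H_\Lambda(b)\ne0$ for all $\Lambda$.

For such a $b$, apply Proposition 2 to its positive integer multiples. It follows that $g$ is cyclic for $\Delta+z\,b\cdot\nabla$ for all but countably many $z>0$. The set of noncyclic drifts is Borel by Section D.1, and it meets almost every ray in a countable set. Polar coordinates show that it has Lebesgue measure zero.

Finally, $\epsilon\Delta+b\cdot\nabla=\epsilon(\Delta+\epsilon^{-1}b\cdot\nabla)$, and rescaling time preserves cyclicity. This proves Theorem 3(a). □
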